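# Constraint Matrices for Which Pure Integer Lifting Never Fails

Claude

*Autonomous unpublished manuscript*

A general integer variable that is fixed strictly between its bounds may have no valid lifting coefficient. We determine the rational matrices $A$ for which this never happens in a pure integer set defined by $Ax\le b$ and variable bounds, whatever the right-hand side, the bounds and the lifting sequence. They are the totally equimodular matrices that, after row scaling, avoid three $4\times4$ sign patterns. These are also exactly the matrices for which every feasible lifting problem of a tight inequality is solved by a unit step, and exactly those whose integer solution sets are always integrally convex.

*Subject classifications:* integer programming: theory, lifting, integral convexity, totally equimodular matrices.

## 1. Introduction

Sequential lifting extends an inequality from a restriction of an integer set to the whole set, one variable at a time (Wolsey 1976). For 0–1 variables, every step can be carried out and needs one linear integer program. Atamtürk (2004, Remarks 1 and 2) points out that general integer variables lose both properties: the lifting problems become fractional, and a sequence may reach a variable with no valid coefficient. He removes the first difficulty with superadditive functions. Since superadditivity leaves little room for lifting from interior values (his Corollary 4), he avoids the second by fixing variables only at their bounds.

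We ask for which constraint matrices the two difficulties never arise. For pure integer sets with arbitrary right-hand sides and bounds, we show that they disappear together. This happens if and only if the matrix is totally equimodular and, with its rows scaled to coprime integers, has no submatrix
$$
\begin{pmatrix}1&1&1&1\\-1&1&1&1\\ \alpha&-\alpha&\alpha&\alpha\\ \beta&\beta&-\beta&\beta\end{pmatrix},\qquad \alpha,\beta\in\{\pm1\},\tag{1}
$$
up to permuting rows and columns and negating columns (Theorem 12).

The main step is to characterize the matrices for which $\{x\in\mathbb Z^n:Ax\le b\}$ is integrally convex for every $b$. Totally unimodular matrices have this property (Hoffman and Kruskal 1956). So do $0,\pm1$ matrices with at most two nonzeros per row (see Kimura et al. 2026). The closest general result is Theorem 4.5 of Chervet et al. (2018), which gives integral convexity for totally equimodular $A$ when the polyhedron $\{x:Ax\le b\}$ is integral. Lifting is of interest when the polyhedron is not integral, and then total equimodularity turns out to be insufficient. Chervet et al. (2025) decompose totally equimodular matrices of full row rank. We use some of their elementary tools, but need no assumption on the rank.

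## 2. Sequential Lifting and Integral Convexity

Let $A$ be a rational matrix with $n$ columns. Throughout, zero rows are deleted, and each row is scaled by a positive number so that its entries are coprime integers. An *$A$-set* is a set
$$P=\{x\in\mathbb Z^n: Ax\le b,\ l\le x\le u\},$$
where $b$ is rational and the entries of $l$ and $u$ are integer or infinite. All inequalities have rational coefficients.

Partition the variables into $R$ and $F$, and fix $x_F=y_F$ so that the restriction $P_R=\{x_R:(x_R,y_F)\in P\}$ is nonempty. For $i\in F$, let $P_{Ri}$ be the restriction in which $x_i$ is released as well. Let $\pi_Rx_R\le\pi_0$ be valid for $P_R$. It is *tight* if some point of $P_R$ satisfies it with equality.

**Theorem 1** (Wolsey 1976). *The inequality $\pi_Rx_R+\pi_i(x_i-y_i)\le\pi_0$ holds on $P_{Ri}$ exactly when $\underline\pi_i\le\pi_i\le\bar\pi_i$, where*
$$
\bar\pi_i=\inf_{x\in P_{Ri},\,x_i>y_i}\frac{\pi_0-\pi_Rx_R}{x_i-y_i},\qquad
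\underline\pi_i=\sup_{x\in P_{Ri},\,x_i<y_i}\frac{\pi_0-\pi_Rx_R}{x_i-y_i}.
$$

These are the two *lifting problems*. The lifting step *succeeds* if such a number $\pi_i$ exists, and *fails* otherwise. If all steps for $P$ succeed, then every sequence can be completed, whichever valid coefficients are chosen along the way.

**Definition 1.** For $z\in\mathbb R^n$, let $N(z)=\{x\in\mathbb Z^n:\lfloor z\rfloor\le x\le\lceil z\rceil\}$. A set $P\subseteq\mathbb Z^n$ is *integrally convex* if every $z\in\operatorname{conv}(P)$ belongs to $\operatorname{conv}(P\cap N(z))$.

The notion goes back to Favati and Tardella (1990). It is preserved by fixing coordinates and by projecting them out.

**Lemma 2.** *If $P$ is integrally convex, then every lifting step succeeds. If, in addition, the inequality is tight, then each feasible lifting problem has an optimal solution with $|x_i-y_i|=1$.*

**Proof.** Assume $y_i=0$ and write $\delta(x)=\pi_0-\pi_Rx_R$. Increasing $\pi_0$ only widens the interval in Theorem 1, so we may assume that $\delta(q)=0$ for some $q\in P_{Ri}$ with $q_i=0$.

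Let $p\in P_{Ri}$ have $p_i>0$. For small $\varepsilon>0$, the point $z=q+\varepsilon(p-q)$ is a convex combination of points $x\in P_{Ri}$ with $\|x-q\|_\infty\le1$ and $x_i\in\{0,1\}$. Those with $x_i=1$ have total weight $\varepsilon p_i$, and the others have $\delta(x)\ge0$. Let $r$ minimize $\delta$ over the finitely many $x\in P_{Ri}$ with $\|x-q\|_\infty\le1$ and $x_i=1$. Then
$$\varepsilon\delta(p)=\delta(z)\ge\varepsilon p_i\,\delta(r),$$
so $\bar\pi_i=\delta(r)$. Likewise, if the other problem is feasible, then $\underline\pi_i=-\delta(r')$ for some $r'\in P_{Ri}$ with $r'_i=-1$.

If either problem is infeasible, the step therefore succeeds. Otherwise $(r+r')/2$ is a convex combination of points of $P_{Ri}$ with $x_i=0$. Hence $\delta(r)+\delta(r')\ge0$, that is, $\underline\pi_i\le\bar\pi_i$. $\square$

**Lemma 3.** *Let $P\subseteq\mathbb Z^n$. Suppose that the midpoint of any $x,x'\in P$ with $\|x-x'\|_\infty\ge2$ is an average of points of $P$ in the box spanned by $x$ and $x'$, not all of them vertices of that box. Then $P$ is integrally convex.*

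**Proof.** Given $z\in\operatorname{conv}(P)$, take a bounded box $B$ with $z\in\operatorname{conv}(P\cap B)$. Among the convex combinations $z=\sum_{x\in P\cap B}\lambda_xx$, choose one minimizing $\sum\lambda_x\|x\|_2^2$.

Suppose that $x$ and $x'$ have positive weights and $\|x-x'\|_\infty\ge2$. Move equal small weights from them to the points given by the hypothesis. This preserves $z$ and decreases the objective, because the vertices of a box are the only points farthest from its center. Thus the points with positive weight differ by at most one in each coordinate, and so lie in $N(z)$. $\square$

**Remark 1.** Both lemmas adapt known ideas. Lemma 2 is a lifting version of the local description of subgradients in Murota and Tamura (2020). Lemma 3 is a variant of their midpoint criterion (Murota and Tamura 2023, Theorem 2.1).

A *system* is a finite set of primitive integer row vectors that is closed under negation and contains the unit vectors. The system $\mathcal A$ of $A$ consists of the rows of $A$, the unit vectors, and their negatives.

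As in Graver (1975), we compare integer vectors by signs. Write $e\sqsubseteq d$ if $ae$ lies between $0$ and $ad$ for all $a\in\mathcal A$. This relation is transitive, and $e\sqsubseteq d$ implies $d-e\sqsubseteq d$. We say that $d$ *splits* if some integer $e\sqsubseteq d$ has $0<|e_j|<|d_j|$ for some $j$.

**Remark 2.** If $x$ and $x+d$ belong to an $A$-set and $e\sqsubseteq d$, then so do $x+e$ and $x+d-e$. Hence the hypothesis of Lemma 3 holds for the pair $x,x+d$ whenever $d$ splits.

## 3. Obstructions to Lifting

**Definition 2** (Chervet et al. 2018). A matrix of full row rank is *equimodular* if its nonzero maximal minors agree in absolute value. A matrix is *totally equimodular* (TE) if every linearly independent set of its rows is equimodular.

A *line* of a system $\mathcal A$ is a one-dimensional subspace defined by equations $ax=0$ with $a\in\mathcal A$. A matrix $B$ of full row rank is equimodular if and only if $D^{-1}B$ has entries $0,\pm1$ for every basis $D$ of its columns (Heller 1957; see Chervet et al. 2018, Theorem 4.1). Solving $n-1$ independent equations of a line in terms of a basis gives the form of Definition 2 that we use:

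> $A$ is TE if and only if every line of its system is spanned by a $0,\pm1$ vector.

We then call the system TE as well. Its vectors have entries $0,\pm1$. Submatrices of TE matrices are TE.

The *parity* of a $\pm1$ vector is the product of its entries. Two vectors in $\{\pm1\}^4$ of different parity have inner product $\pm2$. Two of equal parity are parallel or orthogonal.

**Definition 3.** An *obstruction* is a $4\times4$ matrix with entries $\pm1$ in which three rows are pairwise orthogonal and the remaining row has inner product $+2$ with at least one of them.

Negating columns so that the remaining row is $(1,1,1,1)$ shows that the obstructions are the matrices (1), up to permutations and column signs. They form three classes, according to the number of inner products equal to $+2$. Row signs matter, because the constraints are one-sided.

We need a second description. For $s\in\{\pm1\}^3$, put
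$$
w(s)=\bigl(-\operatorname{sign}(s_1+s_2+s_3),\,s\bigr),\qquad d^*=(2,1,1,1),\qquad p(s)=\tfrac12\bigl(d^*+(0,s)\bigr).
$$
Then $w(-s)=-w(s)$, and the four vectors $s$ of parity $+1$ give the rows $w(s)$ of
$$
W=\begin{pmatrix}-1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
$$
The last three rows are pairwise orthogonal and have inner product $-2$ with the first. By the normalization just used, these properties determine $W$ up to permutations and column signs. So the obstructions arise from $W$ by negating a nonempty proper subset of its rows.

Equivalently, an obstruction has rows $w(s)$, $s\in T$, where $T$ is a *mixed transversal*: it contains one vector from each pair $\{s,-s\}$, and both parities occur in it.

For $a\in\{\pm1\}^4$, we have
$$
a\,p(s)>\max\{0,ad^*\}\iff a=w(s).\tag{2}
$$
Indeed, the left side says that $a\cdot(0,s)>|ad^*|$. Both numbers are odd, so this means $(a_2,a_3,a_4)=s$ and $|ad^*|=1$.

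**Lemma 4.** *Suppose that $A$ is not TE or contains an obstruction. Then some $A$-set with finite bounds has a lifting step that fails. The same set has a tight inequality with a feasible lifting problem in which no solution with $|x_i-y_i|=1$ is optimal.*

**Proof.** It suffices to find a set $P$ defined by bounds and some rows of $A$, an index $t$, a vector $c$ and an integer $k$ such that $\gamma(j)=\max\{cx:x\in P,\ x_t=j\}$ is finite at $k-1,k,k+1$ and
$$2\gamma(k)<\gamma(k-1)+\gamma(k+1).\tag{3}$$
To see this, impose finite bounds containing three maximizers, and make the unused rows redundant. We may take $c_t=0$, since this does not affect (3). Lifting $cx\le\gamma(k)$ from $x_t=k$ fails, because
$$\bar\pi_t\le\gamma(k)-\gamma(k+1)<\gamma(k-1)-\gamma(k)\le\underline\pi_t.$$
When $cx\le\gamma(k-1)$ is lifted from $x_t=k-1$, inequality (3) says that a step of length two beats every unit step.

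Suppose that $A$ is not TE. Some line has a primitive integer generator $g$ with $g_t\ge2$. Describe it by $n-1$ independent equations $Bx=0$, $x_Z=0$, where $B$ consists of rows of $A$. Let $P=\{x\in\mathbb Z^n:Bx\le0,\ x_Z=0\}$, and let $c$ be the sum of the rows of $B$. The columns of $B$ outside $Z\cup\{t\}$ form a nonsingular matrix, so every integer value of $x_t$ occurs in $P$. Moreover, $\gamma(j)\le0$, with equality exactly when $g_t$ divides $j$. Thus $\gamma$ is not concave, and (3) holds for some $k$.

Now suppose that $A$ contains an obstruction, with mixed transversal $T$. Fix all other variables at zero and let
$$P=\{x\in\mathbb Z^4:0\le x\le d^*,\ \ w(s)x\le\max\{0,w(s)d^*\}\text{ for }s\in T\}.$$
This set contains $0$ and $d^*$. By (2), its points with $x_1=1$ are the $p(s)$ with $s\in-T$. Up to scaling, the only linear dependence among the four vectors $s$ of parity $+1$ is that they sum to zero. As $T$ is mixed, $0\notin\operatorname{conv}(-T)$. Hence some rational $c$ satisfies $\gamma(1)<cd^*/2\le(\gamma(0)+\gamma(2))/2$, with $t=1$. $\square$

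**Example 1.** Let $x_1\in\{0,1,2\}$ and $x_2,x_3,x_4\in\{0,1\}$ satisfy
$$
\begin{aligned}
x_1-x_2-x_3-x_4&\le0,& x_1+x_2-x_3-x_4&\le1,\\
x_1-x_2+x_3-x_4&\le1,& x_1-x_2-x_3+x_4&\le1.
\end{aligned}
$$
The inequality $-x_2-x_3-x_4\le-2$ defines a facet of the restriction $x_1=1$. It cannot be lifted: the point $0$ requires $\pi_1\ge2$, and $d^*$ requires $\pi_1\le1$.

Yet every $\pm1$ matrix with four columns is TE. In a $k\times(k+1)$ submatrix of rank $k\le3$, either two columns are parallel, or $k=3$ and the four columns, suitably signed, sum to zero.

## 4. Matrices Without Knots

Let $\mathcal A$ be a TE system. Two of its vectors are *twins* if they have the same support and are not parallel. The *halves* of twins $p,p'$ are $(p\pm p')/2$. These are nonzero $0,\pm1$ vectors whose supports partition that of $p$. A *knot* is a support shared by three pairwise nonparallel vectors of $\mathcal A$.

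Given the support $S$ of a vector of $\mathcal A$, put $j,k\in S$ in the same *block* if $a_ja_k$ has the same value for all $a\in\mathcal A$ with support $S$. A knot has at least three blocks. If $S$ carries twins and is not a knot, its blocks are the supports of the two halves.

Part (i) of the next lemma, and the elimination step that follows it, appear in Chervet et al. (2025). There, twins are te-laces of size two, and elimination is called trimming.

**Lemma 5.** *Let $\mathcal A$ be a TE system.*

*(i) Two vectors of $\mathcal A$ with different supports are equal or opposite on their common support.*

*(ii) A vector of $\mathcal A$ whose support is not $S$ meets at most one block of $S$.*

*(iii) A vector of $\mathcal A$ with the same support as a half $h$ equals $\pm h$.*

**Proof.** If (i) is false, there are $a,a'\in\mathcal A$ and indices $j,k,t$ with $a_ja'_j=1$, $a_ka'_k=-1$ and $a_t\ne0=a'_t$. On these three coordinates, $ax=a'x=0$ defines a line with $|x_t|=2|x_j|\ne0$, a contradiction. Parts (ii) and (iii) follow from (i). $\square$

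Let $a\in\mathcal A$ and $a_j\ne0$. Deleting coordinate $j$ identifies the hyperplane $ax=0$ with $\mathbb R^{n-1}$, and its integer points with $\mathbb Z^{n-1}$. An integer row vector $c$ restricts to $\bar c=c-c_ja_ja$, with entry $j$ deleted. Let $\mathcal A/a$ be the system of nonzero restrictions of vectors of $\mathcal A$, scaled to be primitive. Its lines are lines of $\mathcal A$, so it is TE. We record two facts.

- **(R1)** If $c\in\mathcal A$ is neither parallel to $a$ nor a twin of $a$, then $\bar c$ is a nonzero $0,\pm1$ vector by Lemma 5(i), and needs no scaling. If $c$ is a twin of $a$, its scaled restriction is, up to sign, the restriction of either half of $a,c$.
- **(R2)** Modulo 2, we have $\bar c\equiv\bar c'$ if and only if $c\equiv c'$ or $c\equiv c'+a$.

Two $0,\pm1$ vectors have the same support exactly when they are congruent modulo 2. This gives a third fact.

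- **(R3)** Suppose that $\mathcal A$ has no knot, that $p,p'$ are twins, and that $a$ is parallel to neither of them nor to their halves. Then $\bar p,\bar p'$ are twins in $\mathcal A/a$.

Indeed, $a$ is not a twin of $p$ or $p'$, since there is no knot. So $\bar p$ and $\bar p'$ are congruent $0,\pm1$ vectors. They are not parallel, because neither half restricts to zero.

**Lemma 6.** *If a TE system $\mathcal A$ has no knot, then neither does $\mathcal A/a$.*

**Proof.** Suppose that the scaled restrictions of $p,q,r\in\mathcal A$ are pairwise twins. At most one of $p,q,r$ is a twin of $a$.

Assume first that $p$ is a twin of $a$, with halves $h,h'$ satisfying $h+h'=a$. By (R1) and (R2), $q\equiv h$ or $q\equiv h'$. By Lemma 5(iii), $q$ is $\pm h$ or $\pm h'$. Then $\bar q$ is parallel to $\bar p$, a contradiction.

So none of the three is a twin of $a$. They do not all have the same support. By (R2), we may assume that $p,q$ are twins, with support $S$ and halves $h,h'$, and that $r\equiv p+a$. Neither $a$ nor $r$ has support $S$, and each element of $S$ lies in exactly one of their supports. By Lemma 5(i) and (ii), after possibly exchanging $h$ and $h'$,
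$$a=\pm h+v,\qquad r=\pm h'+v',$$
where $v,v'$ vanish on $S$ and have equal supports. As $a$ and $r$ have different supports, $v'=\pm v$. Hence $r+a$ or $r-a$ is one of $\pm p,\pm q$. Then $\bar r$ is parallel to $\bar p$ or $\bar q$, again a contradiction. $\square$

**Lemma 7.** *Let $\mathcal A$ be a TE system without knots, and let $h$ be a half of twins $p,p'$. Then $\mathcal A\cup\{\pm h\}$ is TE and has the same twins as $\mathcal A$.*

**Proof.** The statement on twins follows from Lemma 5(iii). For the rest, we use induction on $n$. If $n=2$, then $h$ is a signed unit vector and already belongs to $\mathcal A$.

Let $n\ge3$, and suppose that $g$ spans a line of the enlarged system with $0<|g_j|<|g_k|$. This is not a line of $\mathcal A$. So it is defined by $h$ and $n-2$ vectors of $\mathcal A$, all linearly independent. Let $a$ be one of the latter. If $a$ belonged to $\operatorname{span}\{p,p'\}$, we could replace $h$ by $p$ or $p'$ and obtain a line of $\mathcal A$. Thus (R3) applies, and $\bar h$ is a half of twins in $\mathcal A/a$.

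Since $ag=0$, the support of $a$ is not contained in $\{j,k\}$. Form $\mathcal A/a$ by deleting a coordinate other than $j$ and $k$. The image of $g$ spans a line of $(\mathcal A/a)\cup\{\pm\bar h\}$. By Lemma 6, this contradicts the induction hypothesis. $\square$

A *chamber* of $\mathcal A$ is the closure of a region of the arrangement of hyperplanes $ax=0$, $a\in\mathcal A$. It is a full-dimensional cone contained in an orthant. A *wall* of a chamber $C$ is a vector $a\in\mathcal A$ such that $ax\ge0$ defines a facet of $C$. That facet is a chamber of $\mathcal A/a$.

**Lemma 8.** *In a TE system without knots, every chamber $C$ has a wall $a$ such that no twin $a'$ of $a$ satisfies $a'x\ge ax$ throughout $C$.*

**Proof.** We use induction on $n$. For $n=1$ there are no twins. Let $n\ge2$, and suppose that every wall $p$ has a twin $p'$ with $p'\ge p$ on $C$. Fix a wall $a$, with facet $C'$, and consider any other wall $p$.

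The wall $p$ is not a twin of $a$. Otherwise, the absence of knots would give $p'=a$ and $a'=p$, so $a\ge p\ge a$ on $C$. Also, $a$ is not parallel to a half of $p,p'$, by Lemma 5(iii), because $a$ has a twin. By (R3), $\bar p$ and $\bar p'$ are twins, and $\bar p'\ge\bar p$ on $C'$.

Every wall of $C'$ is such a vector $\bar p$. This contradicts the induction hypothesis for $\mathcal A/a$. $\square$

**Proposition 9.** *If $A$ is TE and its system has no knot, then every $A$-set is integrally convex.*

**Proof.** We first show, by induction on $n$, that in a TE system without knots,
$$\text{every chamber contains an integer }e\ne0\text{ with }|ce|\le1\text{ for all }c\in\mathcal A.\tag{4}$$
This is clear for $n=1$. Let $n\ge2$. By Lemma 7, we may add all halves to $\mathcal A$ and pass to a chamber $C$ of the enlarged system inside the given chamber. Take the wall $a$ of Lemma 8.

Suppose that $a$ has a twin $a'$, signed to be nonnegative on $C$. The half $h=(a-a')/2$ has constant sign on $C$, and by the choice of $a$ it is nonnegative. Then $a=a'+2h$ is a sum of two independent forms that are nonnegative on $C$, so it cannot define a facet. Therefore $a$ has no twin. By (R1), no vector is rescaled in $\mathcal A/a$. Applying the induction hypothesis to the facet defined by $a$ proves (4).

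Next we show that if $d$ is an integer vector with $d_t\ne0$, then some integer $e\sqsubseteq d$ has $|e_t|=1$. We use induction on $n$, and then on $\|d\|_1$.

If $ad=0$ for some $a\in\mathcal A$, then $a$ has a nonzero entry in a position other than $t$. Eliminate that coordinate and use the induction hypothesis in $\mathcal A/a$.

Otherwise $d$ is interior to a chamber. The vector $e$ of (4) satisfies $0\le ae\le1\le ad$ for every $a\in\mathcal A$ that is nonnegative on this chamber, so $e\sqsubseteq d$. Either $|e_t|=1$, or $e_t=0$ and the induction hypothesis applies to $d-e$.

Hence every integer $d$ with $\|d\|_\infty\ge2$ splits. Remark 2 and Lemma 3 complete the proof. $\square$

## 5. Matrices with Entries ±1

The rows supported on a knot form a $\pm1$ matrix, so we study such matrices next. Define
$$
M=\begin{pmatrix}1&1&1&1&-1\\1&-1&-1&-1&1\\-1&1&-1&-1&-1\\-1&-1&1&-1&-1\end{pmatrix},
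\qquad
r^kx=\sum_{j\le k}x_j-\sum_{j>k}x_j\quad(0\le k\le n).
$$

**Lemma 10.** *Let $A$ be a TE matrix with entries $\pm1$, no obstruction, and $n\ge5$ pairwise nonparallel columns. After deleting repeated rows, permuting rows and columns, and negating columns, either $A=M$ or every row is of the form $\pm r^k$.*

**Proof.** We call the restriction of a row to some columns its *pattern* on them.

*Case 1: some rows $a^1,a^2,a^3$ are pairwise orthogonal on four columns $J=\{1,2,3,4\}$.*

On these three rows, the columns of $J$ represent all four pairs of opposite vectors in $\{\pm1\}^3$. So each column $k\notin J$, suitably signed, agrees on these rows with a column $j\in J$. Let $J_k$ be $J$ with $k$ in place of $j$. Some row differs in columns $j$ and $k$, and therefore has different parities on $J$ and $J_k$. Replacing $J$ by $J_5$ if necessary, we may assume that some row $a^0$ has, on $J$, the parity opposite to that of $a^1,a^2,a^3$.

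There is no obstruction, so the three inner products with $a^0$ are $-2$. Let $\alpha^0=(1,1,1,1)$, and for $1\le i\le4$ let $\alpha^i\in\{\pm1\}^4$ have its only $+1$ in position $i$. We may assume that $a^i$ has pattern $\alpha^i$ on $J$ for $0\le i\le3$. On any four columns where $\alpha^1,\alpha^2,\alpha^3$ occur, the absence of obstructions has two consequences.

- A pattern with the parity of $\alpha^0$ has inner product $-2$ with $\alpha^1,\alpha^2,\alpha^3$, and therefore equals $\alpha^0$.
- The patterns $\alpha^0$ and $-\alpha^i$, $i\ge1$, cannot both occur, since their inner product is $+2$.

Now take $k\notin J$ with its corresponding $j\in J$, and a row that differs in these two columns. By the first consequence, its patterns on $J$ and $J_k$ are $\alpha^0$ and $-\alpha^j$ in some order. By the second, the pattern on $J$ is $\alpha^0$, and $\alpha^0$ does not occur on $J_k$. Thus column $k$ differs from column $j$ in exactly those rows that have pattern $\alpha^0$ on $J$. In particular, each row is determined by its pattern on $J$, which is one of $\alpha^0,\dots,\alpha^4$.

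Suppose that all three patterns $\alpha^i$ with $i\in\{1,2,3,4\}\setminus\{j\}$ occur on $J$. Together with $a^0$, their rows have determinant $\pm8$ on $J$ and $\pm16$ on $J_k$, contrary to equimodularity. Hence $j\le3$ and $\alpha^4$ does not occur. So the only distinct rows are $a^0,\dots,a^3$.

Two columns $k,k'\notin J$ would correspond to different columns of $J$, say $1$ and $2$. On columns $1,4,k,k'$, the rows $a^0,a^1,a^3$ would be pairwise orthogonal, and $a^2$ would have inner product $+2$ with $a^3$. This is an obstruction. Therefore $n=5$, and by symmetry $A=M$.

*Case 2: no three rows are pairwise orthogonal on four columns.*

Row signs are irrelevant in this case, so we count patterns up to sign. Any four columns show at most two patterns of each parity.

We claim that no three columns show all four patterns. Suppose that columns $1,2,3$ do, and sign every row $a$ so that $a_1=1$. Then columns $1,\dots,4$ show exactly four patterns, two of each parity. So $a_2a_3a_4$ is a function of $(a_2,a_3)$ that takes each sign twice. Such a function is $\pm a_2$, $\pm a_3$ or $\pm a_2a_3$. Column 4 is then parallel to one of the first three, a contradiction.

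Normalize the first row and the first column to be all ones, and identify each row with the set of its negative entries. The following configurations are impossible:

- two intersecting incomparable sets, which with the first row give three rows orthogonal on four columns;
- three pairwise disjoint nonempty sets, which also give three such rows;
- two disjoint nonempty sets inside a third, which with the first row give four patterns on three columns.

So the nonempty sets form at most two chains, on disjoint sets of columns. Order the columns so that one chain consists of initial segments and the other of final segments. Every row is then $\pm r^k$ for some $k$. $\square$

**Proposition 11.** *Let $A$ be a TE matrix with entries $\pm1$, no obstruction, and no parallel columns. Then every $A$-set $P$ is integrally convex.*

**Proof.** By Lemma 10, there are three cases.

*Case 1: $n\le4$.* We apply Lemma 3. Let $x,x+d\in P$ with $\|d\|_\infty\ge2$. If $n<4$, append zero coordinates to $d$. After permuting and negating columns, $d_1\ge d_2\ge d_3\ge d_4\ge0$ and $d_1\ge2$. We try to split $d$ with respect to the unit vectors and all of $\{\pm1\}^4$.

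If $d_2=0$, take $e=(1,0,0,0)$. If $d_2\ge1$ and $d_1+d_2-d_3-d_4\ge2$, take $e=(1,1,0,0)$. Otherwise
$$d=d_2\,(1,1,1,1)+f,\qquad f\in\{0,\ (1,0,0,0),\ (0,0,0,-1)\}.$$
If $d_2\ge2$, then $e=(1,1,1,1)$ works, since $ae$ is even and $|af|\le1$ for every $a\in\{\pm1\}^4$. Only $d=d^*$ remains, and then $n=4$.

Let $T$ be the set of $s$ for which $w(s)$ is a row of $A$. By (2), $x+p(s)\in P$ for all $s\notin T$. These points lie in the box spanned by $x$ and $x+d^*$, and are not vertices of it. If $T$ met every pair $\{s,-s\}$ and both parity classes, it would contain a mixed transversal, and $A$ would contain an obstruction. So $T$ misses a pair or a parity class. The average of the corresponding points $x+p(s)$ is $x+d^*/2$, as required.

*Case 2: every row is $\pm r^k$.* Integers $\rho_0,\dots,\rho_n$ that are congruent modulo 2 and satisfy $\rho_0=-\rho_n$ define an integer vector $e$ by $e_k=(\rho_k-\rho_{k-1})/2$. This vector has $r^ke=\rho_k$ for all $k$.

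Let $d\ne0$ be an integer vector. If no $r^kd$ vanishes, put $\rho_k=\operatorname{sign}(r^kd)$. If $r^jd=0$, then all $r^kd$ are even, and for $\tau\in\{\pm1\}$ we put
$$
\rho_k=\begin{cases}2\tau&\text{if }k>j\text{ and }\tau\,r^kd>0,\\-2\tau&\text{if }k<j\text{ and }\tau\,r^kd<0,\\0&\text{otherwise,}\end{cases}
$$
choosing $\tau$ so that $\rho\ne0$.

In both situations, $\rho_0=-\rho_n$, and $\rho_k$ lies between $0$ and $r^kd$. Also, $\rho_k-\rho_{k-1}\in\{0,\pm2\}$, and a nonzero difference has the sign of $r^kd-r^{k-1}d=2d_k$. Thus $e$ is a nonzero $0,\pm1$ vector with $e\sqsubseteq d$. Repeating the argument for $d-e$ expresses $d$ as a sum of such vectors. So $d$ splits whenever $\|d\|_\infty\ge2$, and Lemma 3 applies.

*Case 3: $A=M$.* We start with an observation. Let $B$ be a $\pm1$ matrix with four rows and without four pairwise orthogonal columns, and let the integer vector $\beta$ have entries that are congruent modulo 2. Then the integer solutions of $Bz\le\beta$ within any integer bounds form an integrally convex set.

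To prove this, let $D$ be a nonsingular $k\times k$ submatrix of $B$. Its determinant is a multiple of $2^{k-1}$. By Hadamard's inequality and the assumption on columns, it is $\pm2^{k-1}$. Hence $D\mathbb Z^k$ is the whole lattice of vectors with entries congruent modulo 2, since that lattice has index $2^{k-1}$. It follows that the intersection of $\{z:Bz\le\beta\}$ with any bounded integral box has integer vertices, which proves the observation.

We may assume that $b$ is integer. If its entries are congruent modulo 2, apply the observation to $M$. Otherwise, round the entries of $b$ down to even numbers to obtain $b^0$, and down to odd numbers to obtain $b^1$. Then $\sigma=b^1-b^0$ is a $\pm1$ vector different from $\pm(1,1,1,1)$. For integer $x$, the entries of $Mx$ are congruent modulo 2. So $P$ is the projection of
$$\{(x,\lambda)\in\mathbb Z^5\times\{0,1\}:\ Mx-\sigma\lambda\le b^0,\ l\le x\le u\}.$$
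Four pairwise orthogonal columns would represent, up to sign, all four vectors of one parity. But $[M,-\sigma]$ lacks the column $\pm(1,1,1,1)$ and has at most three columns of parity $-1$. The observation applies, and $P$ is a projection of an integrally convex set. $\square$

## 6. The Characterization

**Theorem 12.** *Let $A$ be a rational matrix whose rows are scaled by positive numbers to coprime integers. The following statements are equivalent.*

*(a) For every $A$-set, every lifting step from a nonempty restriction succeeds.*

*(b) For every $A$-set, every feasible lifting problem of a tight inequality has an optimal solution with $|x_i-y_i|=1$.*

*(c) Every $A$-set is integrally convex.*

*(d) $A$ is totally equimodular and has no obstruction as a submatrix.*

**Proof.** By Lemma 2, (c) implies (a) and (b). By Lemma 4, each of these implies (d). We prove that (d) implies (c) by induction on the number of knots. Proposition 9 is the base case.

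Let $S$ be a knot, with blocks $S_1,\dots,S_k$, $k\ge3$, and let $K$ be the set of rows of $A$ with support $S$. Negate columns so that one row of $K$ equals 1 on $S$. Every row of $K$ is then constant on each block.

*The other rows do not connect different blocks.* Call two columns adjacent if some row outside $K$ is nonzero in both. Suppose that some path joins two different blocks, and let $j_0,\dots,j_r$ be a shortest such path. Let $c^i\notin K$ be a row that is nonzero at $j_{i-1}$ and $j_i$. Lemma 5(ii) gives $r\ge2$. Choose a column $t$ in a block containing neither end of the path.

By minimality, the inner columns of the path lie outside $S$, and $c^i$ vanishes on all other columns of the path. It also vanishes at $t$. Otherwise $t$ would be joined to the two ends by paths of lengths $i$ and $r-i+1$, one of which is less than $r$.

Set all coordinates other than $j_0,\dots,j_r,t$ to zero. The equations $c^ix=0$ determine $x$ on the path up to a scalar, and we may take its entries there to be $\pm1$. As $j_0$ and $j_r$ lie in different blocks, some $a\in K$ has $a_{j_0}x_{j_0}=a_{j_r}x_{j_r}$. Adding the equation $ax=0$ gives a line with $|x_t|=2$. This contradicts total equimodularity.

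*Decomposition.* We can therefore partition the columns into sets $V_i\supseteq S_i$, $1\le i\le k$, so that every row outside $K$ is supported in one $V_i$. Let $P$ be an $A$-set. Let $P^i$ consist of the integer vectors $(x_{V_i},\eta_i)$ that satisfy the rows and bounds supported in $V_i$, together with the equation
$$\eta_i=\sum_{j\in S_i}x_j.\tag{5}$$
Let $\hat K$ be obtained from $K$ by keeping one column of each block, and put $Y=\{\eta\in\mathbb Z^k:\hat K\eta\le b_K\}$. Then $x\in P$ if and only if there is an $\eta\in Y$ with $(x_{V_i},\eta_i)\in P^i$ for all $i$.

The set $Y$ is integrally convex by Proposition 11. The matrix of $P^i$ is TE: apart from a column sign and the repetition of one row with the opposite sign, it is a submatrix of $A$, in which a column from another block plays the role of $\eta_i$.

The two rows expressing (5) have no twin, since no other row involves $\eta_i$. By Lemma 5(i), rows that carry an obstruction are pairwise twins. Hence the matrix of $P^i$ has no obstruction, and each of its knots is a knot of $A$ other than $S$. By induction, $P^i$ is integrally convex.

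*Composition.* Let $z\in\operatorname{conv}(P)$ and $\zeta_i=\sum_{j\in S_i}z_j$. There is a probability distribution on $Y\cap N(\zeta)$ with mean $\zeta$. For each $i$, there is also one on $P^i\cap N(z_{V_i},\zeta_i)$ with mean $(z_{V_i},\zeta_i)$. The two give $\eta_i$ the same law, because a distribution on $\{\lfloor\zeta_i\rfloor,\lceil\zeta_i\rceil\}$ is determined by its mean.

Draw $\eta$ from the first distribution, and then draw each $x_{V_i}$ from its conditional distribution given $\eta_i$. The resulting vector lies in $P\cap N(z)$ and has mean $z$. $\square$

**Remark 3.** Condition (d) holds for every TE matrix in which no support carries four pairwise nonparallel rows. This covers the two known classes mentioned in §1, all TE matrices with entries 0 and 1, and all TE matrices with at most three nonzeros per row. The lifting problems need not be easy, as the class contains the edge constraints of the stable set problem.

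**Remark 4.** Obstructions can be found by inspecting the $4\times4$ submatrices. Grappe and Vallée (2026) recognize TE matrices of full row rank in polynomial time. For matrices of full row rank, statements (a)–(c) can therefore be decided in polynomial time.

**Remark 5.** The assumption that all variables are integer cannot be dropped. Take $x\in\mathbb Z^3$ and $\mu\in\mathbb R_+$ with
$$\mu-x_2\le0,\qquad x_3-\mu\le\tfrac12,\qquad x_1-x_2-x_3+\mu\le\tfrac12.$$
Up to signs and column order, this is an interval matrix, so it is totally unimodular. Integrality gives $x_1\le x_2+x_3\le2x_2$, and so $x_2\ge1$ is valid for the nonempty restriction $x_1=1$. The feasible points $0$ and $(x,\mu)=(2,1,1,\frac12)$ show that this inequality cannot be lifted.

## 7. Application: Sequence Independent Lifting

Let $A$ satisfy (d), let $P$ be an $A$-set, and let $\pi_Rx_R\le\pi_0$ be valid and tight for $P_R$. Write $A_i$ for column $i$ of $A$. The lifting function is
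$$\Phi(a)=\pi_0-\max\{\pi_Rx_R:\ A_Rx_R\le b-A_Fy_F-a,\ l_R\le x_R\le u_R,\ x_R\text{ integer}\},$$
with $\Phi(a)=+\infty$ if the maximization is infeasible.

If $l_i<y_i<u_i$ and $x_i$ is lifted first, Theorem 12 gives $\bar\pi_i=\Phi(A_i)$ and $\underline\pi_i=-\Phi(-A_i)$. Atamtürk (2004) obtains these formulas from superadditivity, which also forces $\Phi(A_i)+\Phi(-A_i)\le0$. Here they hold without superadditivity, and the sum is always nonnegative. Unit steps also decide validity and sequence independence.

**Corollary 13.** *Under the assumptions of this section, the following statements hold.*

*(i) The inequality $\pi_Rx_R+\pi_F(x_F-y_F)\le\pi_0$ is valid for $P$ if and only if $\pi_Fz\le\Phi(A_Fz)$ for all $z\in\{0,\pm1\}^F$ with $l_F\le y_F+z\le u_F$.*

*(ii) If $\pi_R$ is integer, then every lifting sequence can be completed with integer coefficients.*

*(iii) Suppose that $y_i=l_i<u_i$ and $\Phi(A_i)<+\infty$ for all $i\in F$. Lifting with $\pi_i=\bar\pi_i$ gives the same inequality in every sequence if and only if*
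$$\sum_{i\in T}\Phi(A_i)\le\Phi\Bigl(\sum_{i\in T}A_i\Bigr)\qquad\text{for all }T\subseteq F.$$

**Proof.** The condition in (i) says that the inequality holds at all $x\in P$ with $\|x_F-y_F\|_\infty\le1$, so it is necessary. Conversely, take $q\in P$ with $q_F=y_F$ and $\pi_Rq_R=\pi_0$. For any $p\in P$ and small $\varepsilon>0$, the point $q+\varepsilon(p-q)$ is a convex combination of such points $x$. It therefore satisfies the inequality. Since $q$ satisfies it with equality, $p$ satisfies it too.

For (ii), the inequality stays tight after each step. As long as its coefficients are integer, the finite values among $\underline\pi_i$ and $\bar\pi_i$ are integer by Theorem 12(b), and the interval between them is nonempty by Theorem 12(a).

For (iii), part (i) shows that the displayed condition is equivalent to validity of the inequality with coefficients $\pi_i=\Phi(A_i)$. A variable receives $\Phi(A_i)$ when it is lifted first, so sequence independence implies this validity. Conversely, suppose that this inequality is valid. No sequence can give $x_i$ more than $\Phi(A_i)$, and induction along the sequence shows that $x_i$ receives at least $\Phi(A_i)$. $\square$

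## References

Atamtürk, A. 2004. Sequence independent lifting for mixed-integer programming. *Oper. Res.* **52** 487–490.

Chervet, P., R. Grappe, L.-H. Robert. 2018. Principally box-integer polyhedra and equimodular matrices. arXiv:1804.08977.

Chervet, P., R. Grappe, M. Vallée. 2025. Totally equimodular matrices: Decomposition and triangulation. arXiv:2504.05930.

Favati, P., F. Tardella. 1990. Convexity in nonlinear integer programming. *Ricerca Operativa* **53** 3–44.

Grappe, R., M. Vallée. 2026. Totally equimodular matrices: Polarity and recognition. arXiv:2612.08847.

Graver, J. E. 1975. On the foundations of linear and integer linear programming I. *Math. Programming* **9** 207–226.

Heller, I. 1957. On linear systems with integral valued solutions. *Pacific J. Math.* **7** 1351–1364.

Hoffman, A. J., J. B. Kruskal. 1956. Integral boundary points of convex polyhedra. H. W. Kuhn, A. W. Tucker, eds. *Linear Inequalities and Related Systems.* Princeton University Press, Princeton, NJ, 223–246.

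Kimura, K., K. Makino, S. Yamada, R. Yoshizumi. 2026. UTVPI-representable integer point sets: Discrete convexity, polymorphisms, and pairwise closure. arXiv:2608.24078.

Murota, K., A. Tamura. 2020. Integrality of subgradients and biconjugates of integrally convex functions. *Optim. Lett.* **14** 195–208.

Murota, K., A. Tamura. 2023. Recent progress on integrally convex functions. arXiv:2211.10912.

Wolsey, L. A. 1976. Facets and strong valid inequalities for integer programs. *Oper. Res.* **24** 367–372.
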